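\documentclass[a4paper]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LF}{L^2_{\mathcal{F}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\textbf{Exact Stackelberg-Nash Controllability to Sobolev States\\ for Backward Heat Equations with Rough Noise}}
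\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We study a backward stochastic heat equation with deterministic coefficients in dimension $N$. One leader acts in the drift, and finitely many followers have arbitrary bounded control and observation operators and arbitrary positive cost weights. For Neumann conditions and a stationary noise with spectral density $(1+|k|^2)^{-\sigma}$, $N/2<\sigma<2$, we prove that every nonzero leader, even a scalar one, has a control and an associated Nash equilibrium that bring the state to zero, whatever the square integrable targets of the followers. If the potential is regular, every state in the Neumann Sobolev space of order $\sigma+1$ can be reached exactly. This order is optimal, and arbitrary targets cannot be allowed when $\sigma>2$. A Dirichlet version holds for $N=1$ and $1/2<\sigma<1$. In every dimension and for both boundary conditions, we obtain approximate controllability, and null controllability for exponentially weighted targets, when finitely many noise coefficients give a bi-Lipschitz embedding of the domain. If the noise coefficient is constant on a ball where the leader does not act, suitable followers destroy both properties.
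\end{abstract}

\section{Introduction}
Fix $T>0$, a separable Hilbert space $V$, and a cylindrical Brownian motion $W$ on $V$, with augmented natural filtration $\{\mathcal F_t\}$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Let $\cG\subset\R^N$ be a bounded connected open set with smooth boundary, and let $\cA$ be the Dirichlet or the Neumann Laplacian on $\cH=L^2(\cG)$. Our subject is the backward equation
\begin{equation}\label{state}
\begin{cases}
dy=\big[-\cA y+F(t)y+\la b,Y\ra_V+Du+\sum_{i=1}^mB_iv_i\big]dt+Y\,dW(t)\quad\text{in }[0,T),\\
y(T)=y_T,
\end{cases}
\end{equation}
where $b:\cG\to V$ is the noise coefficient. The followers $v_1,\dots,v_m$ try to keep $(y,Y)$ near their own targets and settle on a Nash equilibrium. The leader $u$ anticipates this and wants to prescribe $y(0)$.

Elgrou and Oukdach \cite{EO} introduced exact, null and approximate Stackelberg-Nash controllability for abstract equations of this form, and related each notion to an observability property. For the backward heat equation with a scalar Brownian motion they obtain null controllability under four restrictions. A second leader acts in the diffusion on the whole domain. The followers' controls are heavily penalized. The followers observe $Y$ everywhere, and observe $y$ on one common region that meets the leader's region. Their targets vanish exponentially fast at the controlled time, so that the followers end up wanting what the leader wants. The authors ask whether the conditions on the regions are necessary. They give no example of exact controllability, and for a heat equation one would not expect any: without noise and followers, reachable states are analytic away from the control region.

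We show that a sufficiently rough noise removes all four restrictions and yields exact controllability to a Sobolev space. The coefficients $F$ and $b$ are deterministic, and $b$ does not depend on time. In the two positive results below, $D$ is \emph{any nonzero bounded operator}, for instance $Du=u(t)f_0(x)$ with $u$ scalar. The followers' operators may be nonlocal, and their weights are arbitrary.
\begin{enumerate}[(1)]
\item Let the noise be stationary with spectral density $(1+|k|^2)^{-\sigma}$, $N/2<\sigma<2$, and take Neumann conditions. Then $0$ is reachable for all square integrable targets. If $F$ is regular, so is every state in the domain of $(\Id-\cA)^{(\sigma+1)/2}$. There is a Dirichlet version for $N=1$, $1/2<\sigma<1$ (Theorems \ref{thmexact} and \ref{thmrough}).
\item In any dimension, suppose only that finitely many components of $b$ give a bi-Lipschitz embedding of $\cG$. Then approximate controllability holds, and so does null controllability for targets that are square integrable after multiplication by $\exp(t^{-\kappa})$, $\kappa>1$ (Theorem \ref{thmnull}).
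\item In (1), the order $\sigma+1$ cannot be lowered, and the statement on targets fails for $\sigma>2$ (Theorem \ref{thmsharp}). If $F=0$ and $b$ is constant on a ball where the leader does not act, some team of followers destroys both null and approximate controllability (Theorem \ref{thmdeg}).
\end{enumerate}

A special case shows why roughness helps. Take Neumann conditions, $F=0$, no followers, and a scalar leader with constant profile. The adjoint equation is $d\phi=\cA\phi\,dt-b\phi\,dW$, the observation is $\int_\cG\phi\,dx$, and It\^o's isometry gives
\[
\E\Big|\int_\cG\phi(t)\,dx\Big|^2=\Big|\int_\cG\phi(0)\,dx\Big|^2+\E\int_0^t\Big|\int_\cG b\phi\,dx\Big|_V^2\,dr .
\]
For the noise in (1), the last integrand is the square of an $H^{-\sigma}$ norm of $\phi$. Thus one scalar observation sees every frequency with only a polynomial loss. The difficulty is to keep this for an arbitrary leader when followers are present. Their reaction adds nonlocal terms to both the drift and the diffusion, and nonlocal terms can destroy unique continuation for the heat equation \cite{BH}.

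Hierarchical control of PDEs goes back to Lions \cite{Li} and D\'iaz and Lions \cite{DL}. Stackelberg-Nash controllability to trajectories of parabolic equations was proved in \cite{AFS,AFGS}, and null controllability of forward stochastic equations with two leaders in \cite{OBEM}. These works use Carleman estimates, with large penalties, geometric conditions and weighted targets. Without followers, null controllability of backward stochastic heat equations from an open set is due to \cite{BRT,TZ,Liu}. That the $Y$ term can help controllability is known from Peng's rank condition in finite dimension \cite{Pe}; see \cite{Fa} for parabolic systems. For forward equations with one control, space dependence of the noise is instead an obstacle \cite{LW,HL,HP}. We know of no earlier result in which noise makes a Sobolev space reachable for a heat equation with a localized or scalar control.

Our proof uses no Carleman estimate. By randomizing its control, the leader can approximately multiply a reachable state by a function of $b$. This lets it concentrate a state near a point, carry it across the domain, and pass from one length scale to the next. Several ingredients have precedents. Huang and Liu \cite{HL} use products of Brownian increments to make a backward equation multiply by its noise coefficient. Producing a phase by a large control acting for a short time is a standard device in bilinear control \cite{DN}. Decoupling on short intervals is classical \cite{MY}. Balancing a frequency-dependent cost against dissipation is the idea of Lebeau and Robbiano \cite{LR}.

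Section \ref{sec2} sets up the problem and states the general results. Section \ref{sec3} characterizes the Nash equilibria and decouples the adjoint system. Section \ref{sec4} proves the observability inequalities and the controllability results. Section \ref{sec5} contains the examples and counterexamples.

\section{Problem formulation}\label{sec2}
We identify the space $\cL_2^0$ of Hilbert-Schmidt operators from $V$ to $\cH$ with $L^2(\cG;V)$. We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for Hilbert norms and inner products, and $\|\cdot\|$ for operator norms. Put $\Lambda=\Id-\cA$, and let $\cH^s$, $s\in\R$, be the Sobolev scale with norms $|f|_s=|\Lambda^{s/2}f|$. Operators on $\cH$ act on $\cL_2^0$ component by component, which also defines $|Y|_s$. The space $\LF(0,T;X)$ consists of the adapted square integrable $X$-valued processes. Constants $C,c>0$ may change from line to line. They depend on the coefficients and on the Sobolev exponents involved, but not on the data. We use the standard well-posedness and duality theory of linear forward and backward equations \cite[Chapters 3 and 4]{LZ}.

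Throughout, $F:[0,T]\to\cL(\cH)$ is deterministic, bounded and strongly measurable, $b\in L^\infty(\cG;V)$, and $D\in\cL(\mathcal U;\cH)$ is nonzero. We set
\[
b_\nu=\la b,\nu\ra_V\quad(\nu\in V),\qquad GY=\la b,Y\ra_V,\qquad\text{so that}\quad G^*\phi=b\phi .
\]
Follower $i$ has a control operator $B_i\in\cL(\mathcal V_i;\cH)$ and minimizes over $v_i\in\LF(0,T;\mathcal V_i)$ the functional
\[
J_i=\frac12\,\E\int_0^T\Big(\alpha_i|K_i(y-y_{i,d})|^2+\widetilde\alpha_i|\widetilde K_i(Y-Y_{i,d})|^2+\beta_i\la R_iv_i,v_i\ra\Big)dt .
\]
Here $\mathcal U$ and $\mathcal V_i$ are separable Hilbert spaces and $\alpha_i,\widetilde\alpha_i,\beta_i>0$. The operators $K_i$, $\widetilde K_i$, $R_i$ are bounded and self-adjoint on $\cH$, $\cL_2^0$, $\mathcal V_i$, and $R_i\ge r_0\Id$ with $r_0>0$. Nothing else is assumed about the followers. The \emph{data} are
\[
y_T\in L^2_{\mathcal F_T}(\Omega;\cH),\qquad y_{i,d}\in\LF(0,T;\cH),\qquad Y_{i,d}\in\LF(0,T;\cL_2^0).
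\]

\begin{df}
A Nash equilibrium associated with $u\in\LF(0,T;\mathcal U)$ is a tuple $(v_1,\dots,v_m)$ in which each $v_i$ minimizes $J_i$ when the other controls are held fixed. For given data, $y_0\in\cH$ is \emph{reachable} if there are a control $u$ and an associated Nash equilibrium for which $y(0)=y_0$.
\end{df}

We use two conditions on the noise. It \emph{separates points} if the orthogonal projection $\mathfrak b$ of $b$ on some finite-dimensional subspace $V_0\subset V$ satisfies
\begin{equation}\label{S}
c|x-x'|\le|\mathfrak b(x)-\mathfrak b(x')|\le C|x-x'|,\qquad x,x'\in\cG .
\end{equation}
It is \emph{rough of order} $s\in[0,2)$ if
\begin{equation}\label{R}
|\phi|_{-s}+|b\phi|_{-s}\le C|b\phi|_{-2},\qquad\phi\in\cH .
\end{equation}
Both conditions survive multiplication of $b$ by an arbitrarily small positive constant.

\begin{thm}\label{thmexact}
Assume \eqref{S} and \eqref{R}. Then $y_0=0$ is reachable for all data. If moreover
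\begin{equation}\label{Freg}
\sup_t\|F(t)\|_{\cL(\cH^{s+2};\cH^s)}<\infty,
\end{equation}
then every $y_0\in\cH^{s+1}$ is reachable for all data. In both cases one can take
\[
\E\int_0^T|u|^2dt\le C\Big(|y_0|_{s+1}^2+\E|y_T|^2+\sum_{i=1}^m\E\int_0^T\big(|y_{i,d}|^2+|Y_{i,d}|^2\big)dt\Big).
\]
\end{thm}

\begin{thm}\label{thmnull}
Assume \eqref{S}. For all data, the reachable states are dense in $\cH$. Let $\kappa>1$ and $\rho(t)=\exp(t^{-\kappa})$. Then $0$ is reachable whenever the right-hand side below is finite, with
\[
\E\int_0^T|u|^2dt\le C_\kappa\Big(\E|y_T|^2+\sum_{i=1}^m\E\int_0^T\rho^2\big(|y_{i,d}|^2+|Y_{i,d}|^2\big)dt\Big).
\]
\end{thm}

\begin{rmk}
Taking expectations in the mild form of \eqref{state} shows that $y(0)\in\cH^1$, so the space $\cH^{s+1}$ cannot be replaced by $\cH$. For general weights we construct an equilibrium for the chosen $u$ and do not claim that it is unique. For large $\beta_i$ it is unique and depends continuously and affinely on $u$ \cite[Section 3.2]{EO}. The controls reaching $y_0$ then form a closed affine set, so there is one of least norm.
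\end{rmk}

\section{Nash equilibrium: Characterization, duality, and decoupling}\label{sec3}
\subsection{The optimality system and its adjoint}
Put $M_i=\alpha_iK_i^2$, $\widetilde M_i=\widetilde\alpha_i\widetilde K_i^2$ and $\Theta_i=\beta_i^{-1}B_iR_i^{-1}B_i^*$. Given $u$ and $f\in\LF(0,T;\cH)$, solve \eqref{state} with $f$ in place of $\sum_iB_iv_i$, and then solve
\[
dz_i=\big[\cA z_i-F^*z_i-M_i(y-y_{i,d})\big]dt-\big[bz_i+\widetilde M_i(Y-Y_{i,d})\big]dW,\qquad z_i(0)=0 .
\]
When $f=\sum_iB_iv_i$, It\^o's formula shows that the gradient of $J_i$ in $v_i$ is $\beta_iR_iv_i+B_i^*z_i$, as in \cite[Section 3.2]{EO}. Each $J_i$ is convex in $v_i$. Hence, for all weights, the Nash equilibria are the tuples $v_i=-\beta_i^{-1}R_i^{-1}B_i^*z_i$ obtained from the solutions $f$ of
\begin{equation}\label{nash}
f+\sum_i\Theta_iz_i=0 .
\end{equation}
Since \eqref{nash} need not be well posed, we include a source $\zeta\in\LF(0,T;\cH)$ in the adjoint system:
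\begin{equation}\label{adj}
\begin{cases}
d\phi=\big[\cA\phi-F^*\phi+\sum_iM_i\psi_i\big]dt+\Phi\,dW,\qquad\Phi=-b\phi+\sum_i\widetilde M_i\Psi_i,\\
d\psi_i=\big[-\cA\psi_i+F\psi_i+G\Psi_i+\Theta_i(\phi+\zeta)\big]dt+\Psi_i\,dW .
\end{cases}
\end{equation}
A \emph{global solution} is a solution on $[0,T]$, for some $\zeta$, with $\phi(0)=\phi_0\in\cH$ and all $\psi_i(T)=0$. For such a solution define
\[
\cO^2=\E\int_0^T\big(|D^*\phi|^2+|\zeta|^2\big)dt,
\]
\[
\mathfrak L=\E\la y_T,\phi(T)\ra-\la y_0,\phi_0\ra-\sum_i\E\int_0^T\big(\la y_{i,d},M_i\psi_i\ra+\la Y_{i,d},\widetilde M_i\Psi_i\ra\big)dt .
\]
It\^o's formula for $\la y,\phi\ra+\sum_i\la z_i,\psi_i\ra$ gives, for all $u$ and $f$,
\begin{equation}\label{dual}
\la y(0)-y_0,\phi_0\ra+\E\int_0^T\Big\la f+\sum_i\Theta_iz_i,\phi+\zeta\Big\ra dt=\mathfrak L-\E\int_0^T\big(\la u,D^*\phi\ra-\la f,\zeta\ra\big)dt .
\end{equation}

\begin{prop}\label{propdual}
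Let $C_0,\varepsilon\ge0$, and suppose that $|\mathfrak L|\le C_0\cO+\varepsilon|\phi_0|$ for all global solutions. Then there are a control $u$ of norm at most $C_0$ and an associated Nash equilibrium with $|y(0)-y_0|\le\varepsilon$.
\end{prop}
\begin{proof}
By the hypothesis, $\mathfrak L$ is a linear function of $(D^*\phi,\zeta,\phi_0)$. The Hahn-Banach theorem gives $(u,f)$ of norm at most $C_0$ and $g\in\cH$ with $|g|\le\varepsilon$ such that the right-hand side of \eqref{dual} equals $\la g,\phi_0\ra$. The pair $(\phi_0,\phi+\zeta)$ can be prescribed freely: solve first for the $\psi_i$, then for $\phi$, and define $\zeta$ as the difference. Hence \eqref{dual} yields \eqref{nash} and $y(0)-y_0=g$.
\end{proof}

\subsection{Decoupling on short intervals}
For a solution $X=(\phi,\psi_i,\Psi_i)$ on an interval $I$, put
\[
\|X\|_I^2=\sup_{t\in I}\E\Big(|\phi|^2+\sum_i|\psi_i|^2\Big)+\sum_i\E\int_I|\Psi_i|^2dt .
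\]
We call $I=[t_0,t_1]\subset[0,T]$ \emph{short} if $(t_1-t_0)\max_i\|\Theta_i\|^2\le\vartheta_0$. The constant $\vartheta_0>0$ is chosen in the next proof and does not depend on the $\Theta_i$. A solution on $[t,t_1]$ is \emph{homogeneous} if $\zeta=0$ and all $\psi_i(t_1)=0$.

\begin{prop}\label{propdec}
Let $I$ be short and $t\in I$. Given square integrable adapted $\phi(t)$, $\psi_i(t_1)$ and $\zeta$, system \eqref{adj} has a unique solution on $[t,t_1]$, and
\begin{equation}\label{wp}
\|X\|_{[t,t_1]}^2\le C\,\E\Big(|\phi(t)|^2+\sum_i|\psi_i(t_1)|^2+\int_t^{t_1}|\zeta|^2dr\Big).
\end{equation}
There are deterministic, strongly right-continuous $P_i:I\to\cL(\cH)$ with
\begin{equation}\label{Pest}
|P_i(t)\xi|\le C(t_1-t)^{1-s/2}|\xi|_{-s}\qquad\text{for each }s\in[0,2),
\end{equation}
such that homogeneous solutions satisfy $\psi_i=P_i\phi$, $\Psi_i=P_i\Phi$ and
\begin{equation}\label{closed}
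d\phi=(\cA+L)\phi\,dt+\cC\phi\,dW .
\end{equation}
Here $L=-F^*+\sum_iM_iP_i$ and $\cC=-(\Id-\Xi)^{-1}G^*$, where $\Xi=\sum_i\widetilde M_iP_i$ has norm at most $1/2$ on $\cL_2^0$.
\end{prop}
\begin{proof}
Given $\phi$, solve the backward equations and then the forward equation. By the energy estimates, the resulting map on $C_{\mathcal F}([t,t_1];L^2(\Omega;\cH))$ has Lipschitz constant at most $C\vartheta_0^{1/2}$. For small $\vartheta_0$ this gives existence, uniqueness and \eqref{wp}.

Consider the homogeneous solution with $\phi(t)=\xi\in\cH$. It can be constructed in the filtration of the increments of $W$ after $t$, so $\psi_i(t)$ is deterministic. Call it $P_i(t)\xi$. Then $\|P_i\|\le C\vartheta_0^{1/2}$, and we decrease $\vartheta_0$ so that $\|\Xi\|\le1/2$. Approximation by simple random variables extends the identity $\psi_i(t)=P_i(t)\phi(t)$ to random $\phi(t)$. By restriction it holds at all later times. Right continuity follows from
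\[
(P_i(t)-P_i(r))\xi=\psi_i(t)-\psi_i(r)+P_i(r)(\phi(r)-\xi).
\]

To identify $\Psi_i$, take a partition $(r_j)$ of $[t,t_1]$. On $(r_j,r_{j+1})$, let $Z$ and $Z_i$ be the martingale representation integrands of $\phi(r_{j+1})$ and $\psi_i(r_{j+1})$. Thus $Z_i=P_i(r_{j+1})Z$. By the mild formula, $Z(r)$ differs from $e^{(r_{j+1}-r)\cA}\Phi(r)$ by a process whose squared $L^2$ norm is at most a constant times the mesh. Hence $Z\to\Phi$ in $L^2$ as the mesh tends to zero. For $g\in\cH^2$, the process $\la\psi_i,g\ra$ has a square integrable drift, so in the same way $\int_\cG Z_ig\,dx\to\int_\cG\Psi_ig\,dx$. Therefore $\Psi_i=P_i\Phi$. It follows that $\Phi=-b\phi+\Xi\Phi$, which gives \eqref{closed}.

Let $U(r,t)$ be the evolution operator of $\cA+L$. Duhamel's formula and Gronwall's lemma give, for $U=U(t+h,t)$, $0\le s<2$ and $s\le s'\le2$,
\begin{equation}\label{Uest}
|U\xi|\le Ch^{-s/2}|\xi|_{-s},\qquad|U\xi-e^{h\cA}\xi|\le Ch^{1-s/2}|\xi|_{-s},\qquad|U\xi-\xi|_{-s'}\le Ch^{(s'-s)/2}|\xi|_{-s}.
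\end{equation}
Since $\E\phi(r)=U(r,t)\xi$, taking expectations in the backward equation yields
\[
P_i(t)\xi=-\int_t^{t_1}e^{(r-t)\cA}\big[FP_i+GP_i\cC+\Theta_i\big](r)\,U(r,t)\xi\,dr .
\]
The first bound in \eqref{Uest} now proves \eqref{Pest}.
\end{proof}

\section{Observability and controllability}\label{sec4}
Let $I=[t_0,t_1]$ be short. For the solution of \eqref{closed} with $\phi(t)=\xi\in\cH$, define the Gramian $Q_t\ge0$ by
\[
q_t(\xi)^2=\la Q_t\xi,\xi\ra=\E\int_t^{t_1}|D^*\phi|^2dr .
\]
Picard iteration expands $\phi$ into mutually orthogonal iterated It\^o integrals:
\[
\phi=\sum_{n\ge0}\phi^{(n)},\qquad\phi^{(0)}(r)=U(r,t)\xi,\qquad\phi^{(n+1)}(r)=\int_t^rU(r,r')\cC(r')\phi^{(n)}(r')\,dW(r').
\]
By It\^o's isometry and Fubini's theorem, $Q_t=\sum_nQ_t^n$, where $\|Q_t^n\|\le C^{n+1}/n!$ and, with $U=U(r,t)$,
\[
Q_t^0=\int_t^{t_1}U^*DD^*U\,dr,\qquad Q_t^{n+1}=\int_t^{t_1}U^*\cC(r)^*Q_r^n\,\cC(r)U\,dr .
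\]
In particular,
\begin{equation}\label{lyap}
Q_t=\int_t^{t_1}U^*\big(DD^*+\cC^*Q_r\cC\big)U\,dr,\qquad Q_t^n\ge U(r,t)^*Q_r^nU(r,t)\quad(t\le r).
\end{equation}
The same computation, with $\Phi=\cC\phi$, shows that
\begin{equation}\label{chaos}
\E\int_t^{t_1}\la Q_r^n\Phi(r),\Phi(r)\ra\,dr=\sum_{j>n}\la Q_t^j\xi,\xi\ra\le q_t(\xi)^2 .
\end{equation}

Both theorems rest on the following inequality, which is proved in Subsection \ref{subkey}.
\begin{prop}\label{propkey}
Assume \eqref{S}. For each $t_*\in(t_0,t_1)$ there is $C>0$ such that
\begin{equation}\label{key}
|\xi|_{-3/2}\le\lambda^{-C/\lambda}q_t(\xi)+\lambda^{3/2}|\xi|,\qquad\xi\in\cH,\quad t\in[t_0,t_*],\quad0<\lambda\le\tfrac12 .
\end{equation}
\end{prop}

\subsection{Null and approximate controllability}
\begin{lm}\label{lmobs}
Assume \eqref{S} and let $\kappa>1$. Every homogeneous solution on a short interval $I$ satisfies
\[
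\E|\phi(t)|^2\le C\exp\big((t-t_0)^{-\kappa}\big)\,\E\int_I|D^*\phi|^2dr,\qquad t_0<t\le t_1 .
\]
\end{lm}
\begin{proof}
By homogeneity it suffices to bound $\mathcal E(t)=\E|\phi(t)|^2$ when $\E\int_I|D^*\phi|^2\le1$. The Markov property then gives $\E\,q_t(\phi(t))^2\le1$. Let $t_*$ be the midpoint of $I$. For $\mu\ge2$, combine $|\xi|\le\mu^{3/2}|\xi|_{-3/2}+\mu^{-1}|\xi|_1$ with \eqref{key}, taking $(\lambda\mu)^{3/2}=1/2$. This gives
\[
|\xi|_1^2\ge\tfrac18\mu^2|\xi|^2-\mu^{C\mu}q_t(\xi)^2 .
\]
By It\^o's formula, for almost every $t\in[t_0,t_*]$ and all $\mu\ge2$,
\[
\mathcal E'\le-2\E|\phi|_1^2+C\mathcal E\le-\big(\tfrac14\mu^2-C\big)\mathcal E+\mu^{C\mu}.
\]
Choose $\theta\in(1/2,1)$ with $1/(2\theta-1)<\kappa$, and take $\mu=(\log\mathcal E)^\theta$. Whenever $\mathcal E$ exceeds a fixed constant, we obtain $(\log\mathcal E)'\le-\frac18(\log\mathcal E)^{2\theta}$. Hence $\log\mathcal E(t)\le C(t-t_0)^{-1/(2\theta-1)}$ on $(t_0,t_*]$. On $[t_*,t_1]$ use $\mathcal E'\le C\mathcal E$.
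\end{proof}

Fix $\delta>0$ such that $T/\delta\ge2$ is an integer and intervals of length $2\delta$ are short. For a global solution $X$, let $X^0=(\phi^0,\psi_i^0,\Psi_i^0)$ be the homogeneous solution on $[0,2\delta]$ with $\phi^0(0)=\phi_0$. Until Subsection \ref{subkey}, $q_t$ refers to this interval.

\begin{lm}\label{lmglob}
Assume \eqref{S}. Every global solution satisfies
\[
\|X\|_{[\delta,T]}+\|X-X^0\|_{[0,2\delta]}+q_0(\phi_0)\le C\cO .
\]
\end{lm}
\begin{proof}
Let $I=[t_1-2\delta,t_1]$ and suppose that $\sum_i\E|\psi_i(t_1)|^2\le C\cO^2$, as is the case for $t_1=T$. Let $X^I$ be the homogeneous solution on $I$ starting from $\phi(t_1-2\delta)$. By \eqref{wp}, $\|X-X^I\|_I\le C\cO$, so the observation of $X^I$ is at most $C\cO$. Lemma \ref{lmobs} and Proposition \ref{propdec} give $\|X^I\|_{[t_1-\delta,t_1]}\le C\cO$, and the same follows for $X$. In particular, the hypothesis holds again at $t_1-\delta$. We repeat the argument down to $t_1=2\delta$.
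\end{proof}

\begin{proof}[Proof of Theorem \ref{thmnull}]
By Proposition \ref{propdec} and Lemmas \ref{lmobs} and \ref{lmglob},
\[
\E\big(|\psi_i^0(t)|^2+|\Psi_i^0(t)|^2\big)\le C\min\big(\rho(t)^2\cO^2,|\phi_0|^2\big)\qquad\text{for a.e. }t\in(0,\delta).
\]
For $y_0=0$ and weighted targets, the first bound and Lemma \ref{lmglob} give the hypothesis of Proposition \ref{propdual} with $\varepsilon=0$, and the estimate on $u$.

Now take arbitrary data, $y_0\in\cH$ and $\varepsilon>0$. Use the second bound on an interval $(0,\eta)$ where the targets have small $L^2$ norm, and the first bound on $(\eta,\delta)$. Next, approximate $y_0$ by an element of $\cH^{3/2}$ and apply \eqref{key} at $t=0$ to estimate $\la y_0,\phi_0\ra$. We obtain $|\mathfrak L|\le C_0\cO+\varepsilon|\phi_0|$, with $C_0$ depending on $\varepsilon$, $y_0$ and the data. Proposition \ref{propdual} gives the density.
\end{proof}

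\subsection{Exact controllability}
\begin{proof}[Proof of Theorem \ref{thmexact}]
By Proposition \ref{propdual} and Lemma \ref{lmglob}, it suffices to prove, for the homogeneous solution on $[0,2\delta]$ starting from $\phi_0$, that
\begin{equation}\label{exobs}
\sum_i\E\int_0^\delta\big(|\psi_i|^2+|\Psi_i|^2\big)dt\le Cq_0(\phi_0)^2,\qquad\text{and, under \eqref{Freg},}\quad|\phi_0|_{-s-1}\le Cq_0(\phi_0).
\end{equation}
\textbf{Step 1.} Fix $s'$ with $\max(s,3/2)<s'<2$, and put $q_{t,n}(\xi)^2=\sum_{j\le n}\la Q_t^j\xi,\xi\ra$. Then $q_t(\xi)\le q_{t,n}(\xi)+\epsilon_n|\xi|$, where $\epsilon_n\to0$ is independent of $t$. Let $t\le\delta$ and $h\le\delta/2$. Apply \eqref{key} at time $t+h$ to $U(t+h,t)\xi$, and use \eqref{Uest} and \eqref{lyap}:
\[
|\xi|_{-s'}\le\lambda^{-C/\lambda}q_{t,n}(\xi)+C\Big(h^{(s'-s)/2}+h^{-s/2}\big(\lambda^{3/2}+\lambda^{-C/\lambda}\epsilon_n\big)\Big)|\xi|_{-s}.
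\]
Given $\varepsilon>0$, choose $h$, then $\lambda$, then $n$, to obtain
\begin{equation}\label{weak}
|\xi|_{-s'}\le C_\varepsilon q_{t,n}(\xi)+\varepsilon|\xi|_{-s},\qquad t\in[0,\delta].
\end{equation}
By Minkowski's inequality this also holds for $\xi\in\cL_2^0$.

\noindent\textbf{Step 2.} We have $\Phi=-b\phi+\Xi\Phi$, and $|\Xi\Phi|\le C|\Phi|_{-s'}$ by \eqref{Pest}. Hence $|b\phi|_{-2}\le C|\Phi|_{-s'}$, and \eqref{R} gives
\[
|\phi|_{-s}+|\Phi|_{-s}\le C|\Phi|_{-s'} .
\]
Apply \eqref{weak} to $\Phi$ with $\varepsilon$ small enough to absorb the last term. By \eqref{chaos},
\begin{equation}\label{neg}
\E\int_0^\delta\big(|\phi|_{-s}^2+|\Phi|_{-s}^2\big)dt\le C\,\E\int_0^\delta q_{t,n}(\Phi)^2dt\le C(n+1)\,q_0(\phi_0)^2 .
\end{equation}
Since $\psi_i=P_i\phi$ and $\Psi_i=P_i\Phi$, the first part of \eqref{exobs} follows from \eqref{Pest}.

\noindent\textbf{Step 3.} The mean $\bar\phi=\E\phi$ solves $\bar\phi'=(\cA+L)\bar\phi$. By \eqref{Freg} and \eqref{Pest}, $|\bar\phi'|_{-s-2}\le C|\bar\phi|_{-s}$. Therefore
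\[
|\phi_0|_{-s-1}^2=-\int_0^\delta\frac{d}{dt}\Big[(1-t/\delta)|\bar\phi|_{-s-1}^2\Big]dt\le C\int_0^\delta|\bar\phi|_{-s}^2dt,
\]
and \eqref{neg} completes the proof.
\end{proof}

\subsection{Proof of the inequality \eqref{key}}\label{subkey}
We fix a short interval $I$, which contains all the times below, and we complexify the spaces. For $p$ in $\cH$ or $\cL_2^0$, define the \emph{cost} of $p$ at time $t$ by
\[
[p]_t=\sup\{|\la p,\xi\ra|:\ q_t(\xi)\le1\}\in[0,\infty].
\]
By \eqref{lyap} and the Cauchy-Schwarz inequality,
\begin{equation}\label{rules}
[U(r,t)^*p]_t\le[p]_r,\qquad\Big[\int_t^{t+h}U(r,t)^*\big(Du(r)+\cC(r)^*Y(r)\big)dr\Big]_t\le h^{1/2}\sup_r\big(|u(r)|+[Y(r)]_r\big).
\end{equation}
The second rule says that states of finite cost can be fed back through the noise as new controls.

For $\Gamma\ge1$ put $\Pi_t^\Gamma=Q_t(Q_t+\Gamma^{-2})^{-1}$. As $\Gamma\to\infty$, it increases strongly to the orthogonal projection $\Pi_t=\Pi_t^\infty$ on $(\ker Q_t)^\perp$. The spectral theorem gives $|\Pi_t^\Gamma\xi|\le\Gamma q_t(\xi)$ and $q_t(\xi-\Pi_t^\Gamma\xi)\le|\xi|/\Gamma$. Hence, for all $f$ and $p$,
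\begin{equation}\label{tikh}
[\Pi_t^\Gamma f]_t\le\Gamma|f|,\qquad|f-\Pi_t^\Gamma f|\le|f-p|+[p]_t/\Gamma .
\end{equation}
We shall estimate the error
\[
E_t(\Gamma)=\|(\Id-\Pi_t^\Gamma)\Lambda^{-3/4}\|\le1 .
\]
It decreases to $E_t(\infty)$, because $\Lambda^{-3/4}$ is compact. By \eqref{Uest}, \eqref{rules} and \eqref{tikh},
\begin{equation}\label{flow}
\|(\Id-\Pi_{t-h}^{\Gamma'})e^{h\cA}\Pi_t^\Gamma\|\le Ch+\Gamma/\Gamma' .
\end{equation}
Letting first $\Gamma'$ and then $\Gamma$ tend to infinity, we may also take $\Gamma=\Gamma'=\infty$, with the quotient read as $0$. Writing $f=(f-e^{h\cA}f)+e^{h\cA}\Pi_t^\Gamma f+e^{h\cA}(f-\Pi_t^\Gamma f)$, we deduce
\begin{equation}\label{improve}
E_{t-h}(\Gamma')\le Ch^{3/4}+\Gamma/\Gamma'+\|(\Id-\Pi_{t-h}^{\Gamma'})e^{h\cA}\|\,E_t(\Gamma).
\end{equation}
The last norm is at most $1$. Using \eqref{improve} with $t$ in a fine finite grid, we get for each compact interval $I'\subset I$
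\begin{equation}\label{unif}
\lim_{\Gamma\to\infty}\ \sup_{t\in I'}E_t(\Gamma)=\sup_{t\in I'}E_t(\infty).
\end{equation}

The first lemma multiplies a state of finite cost by a phase. The followers disturb this operation through $\Xi$. The disturbance is small near $t_1$, and elsewhere it can be corrected once $E_t$ is small.

\begin{lm}\label{lmphase}
Let $0<\ell\le1/2$, $n\ge1/\ell$ and $0<a\le1/n$. Assume that
\begin{equation}\label{hyp}
\text{either}\quad\Gamma<\infty\text{ and }E_r(\Gamma)\le a\text{ on }[t,t+\ell^2],\qquad\text{or}\quad\Gamma=\infty\text{ and }t_1-t\le a .
\end{equation}
There is a constant $C_1$ such that, with $\Gamma'=n^{C_1n}\Gamma$, for all $\nu\in V_0$ with $|\nu|\le n$,
\[
\big\|(\Id-\Pi_t^{\Gamma'})\,e^{\ii b_\nu}e^{\ell^2\cA}\,\Pi_{t+\ell^2}^\Gamma\big\|\le C(an+\ell).
\]
\end{lm}
\begin{proof}
By \eqref{Pest} with $s=3/2$ and $s=0$, we have $\|(\Id-\Pi_r^\Gamma)\Xi(r)^*\|\le C\min(E_r(\Gamma),t_1-r)$. We prove the lemma for finite $\Gamma$, using only that this norm is at most $Ca$. The second case of \eqref{hyp} follows by letting $\Gamma\to\infty$.

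Let $|f|=1$ and $\eta=n^{-4}\le\ell^4$. Put
\[
g=e^{\ell^2\cA}\Pi_{t+\ell^2}^\Gamma f,\qquad p=U(t+\ell^2,t+\eta)^*\Pi_{t+\ell^2}^\Gamma f .
\]
Then $|p-g|\le C\ell^2$, $|g|_1\le Cn$ and $[p]_{t+\eta}\le\Gamma$. For $r\in[t,t+\eta]$ define $Y_r:\cH\to\cL_2^0$ by
\[
Y_rw=-w\nu+\Pi_r^\Gamma\Xi(r)^*(w\nu).
\]
Since $\cC^*=-G(\Id-\Xi^*)^{-1}$, we have $\cC^*Y_rw=b_\nu w-\cC^*(\Id-\Pi_r^\Gamma)\Xi^*(w\nu)$. Hence
\[
\|\cC(r)^*Y_r-b_\nu\|\le Can,\qquad[Y_rw]_r\le n\big([w]_r+\Gamma|w|\big).
\]
Define
\[
p_0(r)=U(t+\eta,r)^*p,\qquad p_{j+1}(r)=\frac\ii\eta\int_r^{t+\eta}U(r',r)^*\cC(r')^*Y_{r'}p_j(r')\,dr' .
\]
Then $|p_j|\le C(Cn)^j/j!$. By \eqref{rules}, the numbers $\gamma_j=\sup_r[p_j(r)]_r$ satisfy $\gamma_0\le\Gamma$ and $\gamma_{j+1}\le n^3(\gamma_j+Ce^{Cn}\Gamma)$. For a large constant $C'$, the partial sum $p'=\sum_{j\le C'n}p_j(t)$ therefore satisfies
\[
[p']_t\le n^{Cn}\Gamma,\qquad\Big|p'-\sum_{j\ge0}p_j(t)\Big|\le Ce^{-n}.
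\]
The full sum $w(\theta)=\sum_jp_j(t+\eta-\theta\eta)$, $0\le\theta\le1$, is the mild solution of
\[
w'=(\eta\cA+\ii b_\nu)w+R(\theta)w,\qquad w(0)=p,\qquad\text{where }\|R(\theta)\|\le C(\eta+an).
\]
The operator $\eta\cA+\ii b_\nu$ generates a contraction semigroup. So $w_1(\theta)=e^{\theta(\eta\cA+\ii b_\nu)}g$ satisfies $|w(1)-w_1(1)|\le C(\ell^2+an)$. Finally, $b_\nu$ is $Cn$-Lipschitz, so $w_2(\theta)=e^{\ii\theta b_\nu}g$ lies in $\cH^1$ and $|\nabla w_2|\le Cn$. Thus
\[
\frac d{d\theta}|w_1-w_2|^2=-2\eta\,\mathrm{Re}\la\nabla w_1,\nabla w_1-\nabla w_2\ra\le\frac\eta2|\nabla w_2|^2\le Cn^{-2}.
\]
Altogether $|p'-e^{\ii b_\nu}g|\le C(an+\ell)$, and \eqref{tikh} gives the result for large $C_1$.
\end{proof}

We next superpose phases to form cutoffs. Fix a Schwartz function $\chi\ge0$ on $V_0$ with $\chi(0)=1$, of the form $\chi(z)=\int_{|\nu|\le1}e^{\ii\la\nu,z\ra}\widehat\chi(\nu)\,d\nu$. Set
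\begin{equation}\label{chin}
\chi_n(x,x')=\chi\big(n(\mathfrak b(x)-\mathfrak b(x'))\big)=\int_{|\nu|\le1}e^{\ii nb_\nu(x)}e^{-\ii nb_\nu(x')}\widehat\chi(\nu)\,d\nu .
\end{equation}
By \eqref{S}, for $n\ge1$,
\begin{equation}\label{chiest}
0\le\chi_n(x,x')\le C(1+n|x-x'|)^{-N-2},\qquad\int_\cG\chi_n(x,x')\,dx\ge cn^{-N}.
\end{equation}
Let $d(x)=\operatorname{dist}(x,\partial\cG)$, and let $k_x^\ell$ be the heat kernel at time $\ell^2$, so that $(e^{\ell^2\cA}f)(x)=\la f,k_x^\ell\ra$. For $\ell\le1$,
\begin{equation}\label{kup}
|k_x^\ell|+\ell^{3/2}|k_x^\ell|_{3/2}\le C\ell^{-N/2},\qquad|k_x^\ell-k_{x'}^\ell|\le C\ell^{-N/2-1}|x-x'|,
\end{equation}
\begin{equation}\label{klow}
|k_x^\ell|\ge c\min(1,d(x)/\ell)\,\ell^{-N/2},\qquad k_x^{\ell'}(x')\ge c\ell^{-N}\quad\text{if }d(x)\ge2\ell,\ |x-x'|\le\ell\le\ell'\le3\ell .
\end{equation}
The upper bounds are the usual smoothing estimates from $L^2$ to $L^\infty$ and $W^{1,\infty}$. For the lower bounds, note that the heat kernel dominates the Dirichlet kernel of any ball in $\cG$. For the first one, take an interior ball of radius comparable to $\ell$, tangent to $\partial\cG$ at the point nearest to $x$ if $x$ is close to the boundary, and keep the first term of its eigenfunction expansion on the diagonal. For the second, take $B(x,2\ell)$ and rescale.

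If $0\le\Pi\le\Id$ is a real operator, the kernel of $e^{\ell^2\cA}\Pi e^{\ell^2\cA}$ is $\cK(x,x')=\la\Pi k_{x'}^\ell,k_x^\ell\ra$. It is bounded by $C\ell^{-N}$ and is $C\ell^{-N-1}$-Lipschitz. By \eqref{chiest}, there is thus a constant $C_2$ such that
\begin{equation}\label{mass}
\cK(x',x')\ge\gamma\ell^{-N}\ \text{ and }\ n\ell\gamma\ge C_2\quad\Longrightarrow\quad\mu(x'):=\int_\cG\cK(x,x')\chi_n(x,x')\,dx\ge c\gamma(n\ell)^{-N}.
\end{equation}
The next lemma turns a lower bound on the diagonal of $\cK$ into a reduction of the error.

\begin{lm}\label{lmfocus}
In the setting of Lemma \ref{lmphase}, let $\gamma,d_0,h\in(0,1]$ with $n\ell\gamma\ge C_2$. Suppose that
\[
\la\Pi_{t+\ell^2}^\Gamma k_x^\ell,k_x^\ell\ra\ge\gamma\ell^{-N}\qquad\text{whenever }d(x)\ge d_0 .
\]
Then $E_{t-h}(\Gamma'/h)\le Ch^{3/4}+\varepsilon E_t(\Gamma)$, where
\[
\varepsilon=C\Big(\frac{d_0}{\sqrt h}\Big)^{1/2}+\frac C\gamma\Big(\frac1{n\sqrt h}+h+(n\ell)^N(an+\ell)\Big).
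\]
\end{lm}
\begin{proof}
Let $|f|=1$ and take $\Pi=\Pi_{t+\ell^2}^\Gamma$ in the definition of $\cK$. Put $w=f/\mu$ on $\{d\ge d_0\}$ and $w=0$ elsewhere, and define
\[
\widetilde f(x)=\int_\cG\cK(x,x')\chi_n(x,x')w(x')\,dx' .
\]
By \eqref{mass}, $|w|\le C(n\ell)^N/\gamma$, and Schur's test gives $|\widetilde f|\le C/\gamma$. By \eqref{chin},
\[
\widetilde f=\int\widehat\chi(\nu)\,e^{\ii nb_\nu}e^{\ell^2\cA}\Pi e^{\ell^2\cA}\big(e^{-\ii nb_\nu}w\big)d\nu .
\]
Lemma \ref{lmphase} therefore gives $|\widetilde f-\Pi_t^{\Gamma'}\widetilde f|\le C\gamma^{-1}(n\ell)^N(an+\ell)$.

We now show that $\widetilde f$ is weakly close to $f$. For real $g\in\cH^1$, the definition of $\mu$ gives
\[
\la\widetilde f-f,g\ra=\iint\cK(x,x')\chi_n(x,x')w(x')\big(g(x)-g(x')\big)dx\,dx'-\int_{\{d<d_0\}}fg\,dx .
\]
Extend $g$ to $H^1(\R^N)$, so that $|g(\cdot+z)-g|\le C|z||g|_1$. By \eqref{chiest}, the double integral is at most $C|g|_1/(\gamma n)$ in modulus. The trace inequality on the level sets of $d$ gives $\int_{\{d<d_0\}}g^2\le Cd_0|g||g|_1$. Taking $g=e^{h\cA}\xi$ with $|\xi|=1$, we find
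\[
|e^{h\cA}(\widetilde f-f)|\le\frac C{\gamma n\sqrt h}+C\Big(\frac{d_0}{\sqrt h}\Big)^{1/2}.
\]
Write $f=(f-\widetilde f)+(\widetilde f-\Pi_t^{\Gamma'}\widetilde f)+\Pi_t^{\Gamma'}\widetilde f$, and use \eqref{flow} for the last term. This proves $\|(\Id-\Pi_{t-h}^{\Gamma'/h})e^{h\cA}\|\le\varepsilon$, and \eqref{improve} concludes the proof.
\end{proof}

Accuracy at one small scale now propagates to all smaller scales.

\begin{lm}\label{lmscale}
There are $\lambda_*\in(0,1/2]$ and $C_*>0$ with the following property. If $\lambda_0\le\lambda_*$, $\Gamma<\infty$ and $E_t(\Gamma)\le\lambda_0^{3/2}$ on $[t',t'']$, then
\[
E_t(\lambda^{-C_*/\lambda}\Gamma)\le\lambda^{3/2}\qquad\text{for }0<\lambda\le\lambda_0,\quad t\in[t',t''-C_*\lambda_0^2].
\]
In particular, $\Pi_t=\Id$ at these times.
\end{lm}
\begin{proof}
Suppose that $E_t(\Gamma)\le\lambda^{3/2}$ on an interval. For a large $K$ and a small $\lambda$, apply Lemma \ref{lmfocus} with
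\[
\ell=K\lambda,\qquad\sqrt h=K^{-1/8}\lambda,\qquad d_0=K^{-1/4}\lambda,\qquad n=K^3/\lambda,\qquad a=\lambda^{3/2}.
\]
If $d(x)\ge d_0$, then \eqref{kup} and \eqref{klow} give
\[
|k_x^\ell|\ge cK^{-5/4}\ell^{-N/2},\qquad|(\Id-\Pi^\Gamma_{t+\ell^2})k_x^\ell|\le CK^{-3/2}\ell^{-N/2}.
\]
For large $K$ the diagonal bound thus holds with $\gamma=cK^{-5/2}$, and $n\ell\gamma=cK^{3/2}\ge C_2$. Moreover $1/(\gamma n\sqrt h)=CK^{-3/8}$ and $an=K^3\lambda^{1/2}$. Therefore
\[
E_{t-h}(n^{C_1n}\Gamma/h)\le\big(CK^{-1/16}+C_K\lambda^{1/2}\big)\lambda^{3/2}\le(\lambda/2)^{3/2},
\]
if we fix $K$ large and then take $\lambda\le\lambda_*$ with $\lambda_*$ small. So halving $\lambda$ multiplies $\Gamma$ by at most $\lambda^{-C/\lambda}$ and removes a piece of length $\ell^2+h\le C\lambda^2$ from the right end of the interval. Iterate along $\lambda=2^{-j}\lambda_0$ and sum the geometric series.
\end{proof}

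It remains to start the induction, knowing only that $D\ne0$. At distance $\tau$ from $t_1$, Lemma \ref{lmphase} allows us to work at scales $\ell$ no smaller than a large multiple of $\tau$. At scale $\ell$, a concentrated state can be moved with speed of order $1/\ell$. Since $\int_0 d\tau/\tau$ diverges, it can cross the whole domain.

\begin{lm}\label{lmstart}
We have $\Pi_t=\Id$ for every $t\in[t_0,t_1)$.
\end{lm}
\begin{proof}
Call $(x,\ell,t)$ \emph{good} if $|\Pi_tk_x^\ell|^2\ge\gamma\ell^{-N}$. We choose three constants in this order: $\gamma\in(0,1]$ small and depending only on $\cG$, then $K\ge\max(1,C_2/\gamma)$ large, then $\vartheta\le1/(2K)$ small.

\noindent\textbf{Step 1. A first good point.} Pick $f_0=Du_0\ne0$. By \eqref{rules}, the vector $(t_1-t)^{-1}\int_t^{t_1}U(r,t)^*f_0\,dr$ has finite cost, so it lies in the range of $\Pi_t$. It tends to $f_0$ as $t\uparrow t_1$, and hence $\Pi_tf_0\to f_0$. Apply Lemma \ref{lmphase} with $\Gamma=\infty$, $a=t_1-t=2\ell^2$ and $n=1/\ell$. It shows that $\Pi_tg\to g$ for $g=e^{\ii b_\nu}f_0$, for every $\nu\in V_0$. By \eqref{S} and the Stone-Weierstrass theorem, these functions span a dense subspace of $L^2(S)$, where $S=\{f_0\ne0\}$. Thus $\Pi_tg\to g$ for all $g\in L^2(S)$, and
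\[
\liminf_{t\uparrow t_1}|\Pi_tk_x^\ell|\ge|\mathbf 1_Sk_x^\ell| .
\]
Let $x_0\in\cG$ be a density point of $S$. By \eqref{klow}, if $\gamma$ is small, then for each sufficiently small $\ell$ the triple $(x_0,\ell,t)$ is good for all $t<t_1$ close enough to $t_1$.

\noindent\textbf{Step 2. One move.} Suppose that $(x,\ell,r)$ is good and that
\[
\ell\le\vartheta,\qquad d(x)\ge2\ell,\qquad2\ell^2\le r-t\le4\ell^2,\qquad t_1-t\le\vartheta\ell .
\]
We claim that $(x',\ell',t)$ is good whenever $|x'-x|\le\ell\le\ell'\le2\ell$.

Take $n=K/\ell$ and $\Pi=\Pi_r$, and put $g=\chi_n(\cdot,x)\cK(\cdot,x)/\mu(x)$. By \eqref{chiest} and \eqref{mass},
\[
\int_\cG g\,dz=1,\qquad\int_\cG|g(z)||z-x|\,dz\le\frac{C\ell}{\gamma K},\qquad|g|\le C_{\gamma,K}\ell^{-N/2}.
\]
Since $\cK(\cdot,x)=e^{\ell^2\cA}\Pi_rk_x^\ell$, formula \eqref{chin} and Lemma \ref{lmphase} with $a=\vartheta\ell$ give $|g-\Pi_{r-\ell^2}g|\le C_{\gamma,K}\vartheta\ell^{-N/2}$. Let $h=r-\ell^2-t\in[\ell^2,3\ell^2]$. By \eqref{kup}, the function $e^{h\cA}g=\int g(z)k_z^{\sqrt h}dz$ is within $C\ell^{-N/2}/(\gamma K)$ of $k_x^{\sqrt h}$. Together with \eqref{flow}, this yields
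\[
|(\Id-\Pi_t)k_x^{\sqrt h}|\le\Big(\frac C{\gamma K}+C_{\gamma,K}\vartheta\Big)\ell^{-N/2}.
\]
By the semigroup law and \eqref{klow}, $\la k_x^{\sqrt h},k_{x'}^{\ell'}\ra\ge c\ell^{-N}$. For $K$ large and $\vartheta$ small we conclude that $\la k_x^{\sqrt h},\Pi_tk_{x'}^{\ell'}\ra\ge\frac c2\ell^{-N}$. Hence $|\Pi_tk_{x'}^{\ell'}|\ge c'\ell^{-N/2}$, with $c'$ depending only on $\cG$. The claim follows if $\gamma\le c'^2$.

\noindent\textbf{Step 3. Crossing the domain.} Let $\ell_j=\vartheta/(16j)$, and fix $\ell=\ell_{j_0}$ with $j_0$ large. The set $\cG_\ell=\{d\ge2\ell\}$ contains $x_0$, and its points are joined to $x_0$ inside $\cG_\ell$ by paths of bounded length. Choose $j_1$ such that $\sum_{j_0<j\le j_1}\ell_j$ exceeds this bound. By Step 1, choose $r_{j_1}$ such that $(x_0,\ell_{j_1},r_{j_1})$ is good and $t_1-r_{j_1}\le\vartheta\ell_{j_1}/4$. Put $r_{j-1}=r_j-2\ell_j^2$. For $j_0<j\le j_1$,
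\[
t_1-r_{j-1}\le\frac{\vartheta\ell_j}4+2\sum_{i\ge j}\ell_i^2\le\frac{\vartheta\ell_j}2 .
\]
Step 2 thus lets us pass from $(\ell_j,r_j)$ to $(\ell_{j-1},r_{j-1})$ while moving by up to $\ell_j$ along a path. Hence $(x,\ell,r_{j_0})$ is good for every $x\in\cG_\ell$. Now repeat Step 2 with $x'=x$ and $\ell'=\ell$. Every number at least $2\ell^2$ is a sum of admissible time steps. So, for large $j_0$, the triple $(x,\ell,t)$ is good for all
\[
x\in\cG_\ell,\qquad t\in I_\ell:=[t_1-\vartheta\ell,\ t_1-\tfrac23\vartheta\ell].
\]

\noindent\textbf{Step 4. Conclusion.} Apply Lemma \ref{lmfocus} with $\Gamma=\infty$, $d_0=2\ell$, $\sqrt h=K\ell$, $n=K/\ell$ and $a=\vartheta\ell$. For $K$ large and $\vartheta$ small,
\[
\varepsilon\le CK^{-1/2}+C\gamma^{-1}K^{-2}+C_{\gamma,K}\vartheta\le\tfrac12 .
\]
Thus $E_{t-h}(\infty)\le C\ell^{3/2}+\frac12E_t(\infty)$ whenever $[t-h,t+\ell^2]\subset I_\ell$. Iterating $O(\log(1/\ell))$ times takes a time $o(\ell)$. Hence, for large $j_0$, we have $E_t(\infty)\le C\ell^{3/2}$ on the left half of $I_\ell$. By \eqref{unif}, Lemma \ref{lmscale} applies there with $\lambda_0=C\ell$ and some finite $\Gamma$. This half has length $\vartheta\ell/6>C_*\lambda_0^2$, so $Q_r$ is injective at $r=t_1-\vartheta\ell$.

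We now use backward uniqueness \cite{LM}: a solution of $w'=\cA w+g$ with $|g|\le C|w|$ that vanishes at the final time vanishes identically. Thus $U(r,t)$ is injective, and so is $Q_t\ge U(r,t)^*Q_rU(r,t)$ for every $t\le r$. Let $j_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propkey}]
Choose $\lambda_0\le\lambda_*$ with $t''=t_*+C_*\lambda_0^2<t_1$. By Lemma \ref{lmstart} and \eqref{unif}, $E_t(\Gamma)\le\lambda_0^{3/2}$ on $[t_0,t'']$ for some finite $\Gamma$. For large $C$, Lemma \ref{lmscale} then gives $E_t(\lambda^{-C/\lambda})\le\lambda^{3/2}$ on $[t_0,t_*]$ for all $\lambda\le1/2$. Finally, for every $\Gamma$,
\[
|\xi|_{-3/2}\le|\Pi_t^\Gamma\xi|+|\Lambda^{-3/4}(\Id-\Pi_t^\Gamma)\xi|\le\Gamma q_t(\xi)+E_t(\Gamma)|\xi| .\qedhere
\]
\end{proof}

\section{Illustrative examples}\label{sec5}
\subsection{Application to a stationary rough noise}
Choose $\omega>0$ with $\omega\overline\cG\subset(-\pi,\pi)^N$, and write $\la k\ra=(1+|k|^2)^{1/2}$. For $\sigma>N/2$, take $V=\ell^2(\mathbb Z^N;\R^2)$ and
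\begin{equation}\label{bsigma}
b(x)=\Big(\la k\ra^{-\sigma}\big(\cos(\omega k\cdot x),\,\sin(\omega k\cdot x)\big)\Big)_{k\in\mathbb Z^N}.
\end{equation}
This coefficient is bounded. The components indexed by the coordinate unit vectors give \eqref{S}.

\begin{thm}\label{thmrough}
Let $b$ be given by \eqref{bsigma}, and assume one of the following:
\begin{enumerate}[(i)]
\item Neumann conditions, $N\le3$, $N/2<\sigma<2$ and $s=\sigma$;
\item Dirichlet conditions, $N=1$, $1/2<\sigma<1$ and $s=\sigma+1$.
\end{enumerate}
Then \eqref{R} holds. Consequently, for every $D\ne0$, every team of followers and all data, $0$ is reachable. Under \eqref{Freg}, for instance when $F=0$, every state in $\cH^{s+1}$ is reachable.
\end{thm}
\begin{proof}
Put $\widehat g(k)=\int_\cG ge^{-\ii\omega k\cdot x}dx$ and $|g|_{(\tau)}^2=\sum_k\la k\ra^{-2\tau}|\widehat g(k)|^2$. By extension to the torus, this is equivalent to the norm of the dual of $H^\tau(\cG)$. For $N/2<\tau\le\sigma$ we have $\sum_k\la k\ra^{-2\sigma}\la j-k\ra^{-2\tau}\le C\la j\ra^{-2\tau}$, and therefore
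\begin{equation}\label{alg}
|bg|_{(\tau)}^2=\sum_{j,k}\la k\ra^{-2\sigma}\la j-k\ra^{-2\tau}|\widehat g(j)|^2\le C|g|_{(\tau)}^2 .
\end{equation}
Let $e_1>0$ be the first eigenfunction of $-\cA$. The map $f\mapsto f/e_1$ is bounded from $\cH^s$ to $H^\sigma(\cG)$. In case (i) this is clear, because $e_1$ is constant. In case (ii), Hardy's inequality shows that it maps $\cH^1$ to $L^2(\cG)$ and $\cH^2$ to $H^1(\cG)$, and we interpolate. By duality, $|g|_{-s}\le C|e_1g|_{(\sigma)}$. With \eqref{alg}, we conclude that
\[
|\phi|_{-s}+|b\phi|_{-s}\le C|e_1\phi|_{(\sigma)}=C\Big|\int_\cG b\phi\,e_1\,dx\Big|_V\le C|b\phi|_{-2}.\qedhere
\]
\end{proof}

The next result shows that the exponents in case (i) are sharp. We do not decide the endpoint $\sigma=2$.

\begin{thm}\label{thmsharp}
Take Neumann conditions, $N\le3$, $F=0$, the noise \eqref{bsigma}, and the scalar leader $Du=u\mathbf 1_\cG$. Let $B_i=K_i=R_i=\Id$, $\widetilde K_i=0$, $\alpha_i=1$ and $\beta_i=\beta$, with $\beta$ large enough. Let $y_T=0$.
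\begin{enumerate}[(i)]
\item If $N/2<\sigma<2$, $0\le r<\sigma+1$ and the targets vanish, some $y_0\in\cH^r$ is not reachable.
\item If $\sigma>2$, there are square integrable targets for which $0$ is not reachable.
\end{enumerate}
\end{thm}
\begin{proof}
For large $\beta$ the interval $[0,T]$ is short. We consider homogeneous solutions on it and put $\tau=\min(\sigma,9/4)$.

\noindent\textbf{Step 1. An upper bound for the observation.} Constants in this step do not depend on $\beta$. Let $\mathcal N^2=\E\int_0^T|\phi|_{(\tau)}^2dt$, so that $\cO\le\mathcal N$. We have $H^\tau(\cG)\subset\cH^{\min(\tau,7/5)}$ and $\cH^\tau\subset H^\tau(\cG)$. By smoothing and duality, $|e^{t\cA}g|_{(\tau)}^2\le Ct^{-9/10}|g|_{(\tau)}^2$. We use this bound and \eqref{alg} for the stochastic integral in the mild formula for $\phi$, and $|\cdot|_{(\tau)}\le C|\cdot|$ for the drift. Since $t^{-9/10}$ is integrable, the singular Gronwall lemma gives
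\[
\mathcal N^2\le C\int_0^T|e^{t\cA}\phi_0|_{(\tau)}^2dt+C\sum_i\Big(\int_0^T(\E|\psi_i|^2)^{1/2}dt\Big)^2 .
\]
Duality with the forward equation gives $(\E|\psi_i(t)|^2)^{1/2}\le C\beta^{-1}\int_t^T(\E|\phi|^2)^{1/2}dr$. As $\tau<3$, the last sum is at most $C\beta^{-2}\E\int_0^Tt^\tau|\phi|^2dt$. It\^o's formula for $t^{\tau+1}|\phi|^2$ in \eqref{closed} gives
\[
\E\int_0^Tt^{\tau+1}|\phi|_1^2dt\le C\,\E\int_0^Tt^\tau|\phi|^2dt .
\]
Combining this with $|\phi|^2\le\epsilon t|\phi|_1^2+(\epsilon t)^{-\tau}|\phi|_{-\tau}^2$ for a small $\epsilon$, we get $\E\int_0^Tt^\tau|\phi|^2dt\le C\mathcal N^2$. Hence, for large $\beta$,
\begin{equation}\label{upper}
\cO^2\le\mathcal N^2\le C\int_0^T|e^{t\cA}\phi_0|_{(\tau)}^2dt .
\end{equation}

\noindent\textbf{Step 2. Test data.} Fix $x_0\in\cG$ and $g\in\Delta^2C_c^\infty(\R^N)$ of unit $L^2$ norm. For large $n$ put $\phi_0^n=n^{N/2}g(n(\cdot-x_0))$. Then $|\phi_0^n|=1$ and $|\phi_0^n|_{\pm4}\le Cn^{\pm4}$. By interpolation and duality, $|\phi_0^n|_r$ is comparable to $n^r$ for $|r|\le4$.

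Let $\varphi\in C_c^\infty(\cG)$ equal $1$ near $x_0$. Multiplication by $\varphi$ maps $H^\tau(\cG)$ into $\cH^\tau$. The off-diagonal Gaussian bound for $\cA^2e^{t\cA}$ gives $|(1-\varphi)e^{t\cA}\phi_0^n|\le Cn^{-4}$. Thus $|e^{t\cA}\phi_0^n|_{(\tau)}\le C|e^{t\cA}\phi_0^n|_{-\tau}+Cn^{-4}$, and \eqref{upper} yields
\begin{equation}\label{small}
\cO\le C|\phi_0^n|_{-\tau-1}+Cn^{-4}\le Cn^{-\tau-1}.
\end{equation}

\noindent\textbf{Step 3. Conclusion.} In case (i), $\tau=\sigma$. If all of $\cH^r$ were reachable, then \eqref{dual}, \eqref{small} and the uniform boundedness principle would make $n^{\sigma+1}\phi_0^n$ bounded in $\cH^{-r}$. This is false.

In case (ii), $\tau>2$. If $0$ were reachable for all targets, the same argument would bound the norm of $\psi_1$ in $\LF(0,T;\cH)$ by $Cn^{-\tau-1}$. The mean $\bar\psi=\E\psi_1$ satisfies
\[
\bar\psi'+\cA\bar\psi=\big(\beta^{-1}-GP_1G^*\big)U(t,0)\phi_0^n .
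\]
Test this equation with $\theta(n^2t)\phi_0^n$, where $0\le\theta\in C_c^\infty(0,1)$ is nonzero. After integration by parts, the left side is at most $Cn\cdot n^{-\tau-1}=o(n^{-2})$. For $t\le n^{-2}$, Jensen's inequality and \eqref{Uest} give $\la U(t,0)\phi_0^n,\phi_0^n\ra\ge c$. Moreover $\Lambda^{-1/2}G^*$ is compact, while $U(t,0)\phi_0^n$ is bounded in $\cH$ and tends to $0$ in $\cH^{-1}$ uniformly in $t$. By \eqref{Pest}, $GP_1G^*U(t,0)\phi_0^n\to0$ uniformly. The right side is therefore at least $cn^{-2}$, a contradiction.
\end{proof}

\subsection{Application to finitely many Brownian motions}
Theorem \ref{thmnull} applies in every dimension with $V=\R^N$ and $b(x)=\epsilon x$, for any $\epsilon\ne0$. It also applies to the model of \cite[Section 5.2]{EO} on an interval,
\[
dy+y_{xx}\,dt=\Big[a_1y+a_2Y+u\mathbf 1_{\cG_0}+\sum_iv_i\mathbf 1_{\cG_i}\Big]dt+Y\,dW(t),
\]
when $a_1$ is deterministic and bounded and $a_2=a_2(x)$ is Lipschitz with $a_2'\ge c>0$. For these coefficients and the weight $\exp(t^{-\kappa})$, null controllability thus needs neither the second leader, nor large $\beta_i$, nor any condition on the followers' regions. This answers the question of \cite{EO} in that case. It does not contain the theorem of \cite{EO}, which allows random coefficients, any dimension and a weight of the form $e^{C/t}$.

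Some condition on the noise is needed, even when the leader acts on an open set.

\begin{thm}\label{thmdeg}
Let $F=0$ and $m\ge1$. Suppose that $b$ equals a constant $\nu\in V$ on an open ball $B\subset\cG$, and that all functions in the range of $D$ vanish on $B$. Then there are $m$ followers with zero targets and a datum $y_T\in C_c^\infty(B)$ such that every $u$ has a unique Nash equilibrium and $0$ is not in the closure of the reachable states.
\end{thm}
\begin{proof}
The operator $\cA_0=\cA+b_\nu-|\nu|^2/2$ is self-adjoint with compact resolvent, and it equals $\Delta+|\nu|^2/2$ on $C_c^\infty(B)$. Choose an eigenfunction $w$, with $\cA_0w=-\mu w$, and $g_0\in C_c^\infty(B)$ with $\la g_0,w\ra=1$. Fix $\varrho>|\mu|$ and put $g=(\varrho^2-\cA_0^2)g_0$, so that $\la g,w\ra=\varrho^2-\mu^2>0$. Let $M=\la\cdot,g\ra g/\la g,w\ra\ge0$, and take
\[
\mathcal V_i=\R,\qquad B_iv=\frac{vw}{\sqrt m},\qquad\alpha_i=\beta_i=R_i=1,\qquad K_i=M^{1/2},\qquad\widetilde K_i=0 .
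\]
The Nash equilibria are the critical points of $\E\int_0^T(\la My,y\ra+\sum_iv_i^2)dt$. This functional is strictly convex and coercive, so there is exactly one for each $u$.

Let $Z(t)=\exp(-\la\nu,W(t)\ra-|\nu|^2t)$, and define
\[
\theta(t)=-\frac{\sinh(\varrho(T-t))}\varrho,\qquad\phi=Z\,(\theta'g_0+\theta\cA_0g_0),\qquad\psi_i=\frac1mZ\theta w,\qquad\Psi_i=-\psi_i\nu .
\]
The function $p=\phi/Z$ is supported in $B$. Since $\theta''=\varrho^2\theta$ and $Mw=g$, we have
\[
p'=\cA_0p+\theta Mw,\qquad\theta'=\mu\theta+\la p,w\ra .
\]
Together with $dZ=-\frac12|\nu|^2Z\,dt-Z\la\nu,dW\ra$, these identities show that $(\phi,\psi_i,\Psi_i)$ is a global solution of \eqref{adj} with $\zeta=0$ and $D^*\phi=0$. Take $y_T=g_0$. By \eqref{dual}, for every $u$ and its Nash equilibrium,
\[
\la y(0),\phi(0)\ra=\E\la g_0,\phi(T)\ra=e^{-|\nu|^2T/2}|g_0|^2>0 .\qedhere
\]
\end{proof}

\end{document}
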